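# TWO-SIDED ESTIMATES OF RESTRICTED ADDITIVE SCHWARZ ITERATES FOR NONLINEAR COMPLEMENTARITY PROBLEMS WITH Z-MATRIX STRUCTURE

Claude

*Autonomous unpublished manuscript*

### Abstract

The restricted additive Schwarz method (RAS) is known to converge, with an unspecified factor, for complementarity problems with a nonsingular $M$-matrix and a monotone diagonal source. We bound its worst-case error from above and from below, at every step and up to explicit remainders, by the error of the associated parabolic complementarity problem. The operator may contain any $Z$-matrix whose subdomain blocks are nonsingular $M$-matrices, or a Bellman–Isaacs operator that has this property uniformly. When the row sums are nonnegative, each individual orbit is also compared with a parabolic orbit. For stable monotone schemes with nonnegative row sums, bounded drift and a fixed geometric decomposition, we obtain an explicit mesh-independent rate without assuming symmetry. For drift-free schemes with nonnegative row sums and a strict upper solution whose noncontact set has uniformly bounded components, we bound the iteration count independently of the size of the domain, without a coarse space.

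*Mathematics subject classification:* 65N55, 65K15, 90C33

*Key words:* Nonlinear complementarity problem, Restricted additive Schwarz method, Parabolic variational inequality, Two-sided estimate, Weighted max norm.

## 1. Introduction

This paper concerns the nonlinear complementarity problem (NCP) of finding $u\in R^n$ with

$$u\ge\phi,\qquad F(u)\ge0,\qquad (u-\phi)^TF(u)=0. \tag{1.1}$$

Here $F(u)=\mathcal A(u)+f(u)$, and $f$ acts componentwise and is nondecreasing. The basic case is $\mathcal A(u)=Au$, where $A$ is a $Z$-matrix, that is, a matrix with nonpositive off-diagonal entries. Such problems come from monotone discretizations of obstacle and reaction–diffusion problems. We also admit nonlinear operators $\mathcal A$ of Bellman–Isaacs type.

RAS was introduced for linear systems by Cai and Sarkis [4]. Frommer and Szyld [8] developed its theory for $M$-matrices, and Efstathiou and Gander [7] related it to the parallel Schwarz method. Xu, Huang, Xie and Sun [15, Theorem 3.1] treated (1.1) with a nonsingular $M$-matrix. They proved that the error is majorized by the iteration matrix $T$ of linear RAS, and that $\|T\|_\omega\le\gamma$ for some $\gamma<1$ in a weighted max norm. They left mesh independence open.

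For classical Schwarz methods, maximum principle arguments are developed by Lions [11], for obstacle problems by Zeng and Zhou [16], and for nonmonotone sources by Lui [12]. Such arguments give monotone convergence and, in suitable settings, mesh-independent upper bounds. For symmetric problems, energy methods give rates that are uniform in the obstacle or the nonlinearity [1, 13]. Park [14] recently characterized the worst one-step energy factor of successive methods over all right-hand sides. For linear model problems, precise factors and scalability results are available [5, 9]. A bound that is uniform in $\phi$ and $f$, however, cannot tell how many steps a given NCP requires. Example 5.2 shows that the estimate through $T$ can be pessimistic by an arbitrarily large factor.

Our purpose is to replace the linear majorant by a two-sided comparison that retains the obstacle and the nonlinearity. The algorithm of [15] is unchanged. We show that $k$ steps correspond to running the parabolic version of (1.1) for a time roughly between $k\eta_-$ and $k\eta_+$, where $\eta_\pm$ are determined by local inequalities that involve neither $\phi$ nor $f$. Under assumptions (A1)–(A3) below, the results are as follows.

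- Theorem 3.1 gives the two-sided comparison, componentwise and for every $k$, between any ordered pair of lower and upper solutions. The matrix $A$ may be singular and need not be an $M$-matrix, and the convergence need not be linear.
- Theorem 3.2 gives an explicit weight and factor $\gamma$ in the setting of [15]. It also bounds the true asymptotic factor of the NCP from both sides.
- Theorem 3.3 compares the RAS orbit and the parabolic orbit from an arbitrary feasible point, for nonnegative row sums.
- Theorem 4.1 proves mesh independence for stable monotone schemes with nonnegative row sums and bounded drift. For nearest-neighbour schemes on small boxes with many layers of overlap, it also gives $\eta_+/\eta_-\approx1$.
- Theorem 4.2 treats drift-free schemes with nonnegative row sums and a strict upper solution. The iterates reach the obstacle on the contact set of that upper solution in a mesh-independent number of steps. If its noncontact set has uniformly bounded components, one-level RAS is scalable.

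Several ideas behind the proofs are classical. Relaxation was interpreted as time stepping by Garabedian [10]. Our test functions are Chernoff-type bounds for the number of subdomain crossings in the stochastic interpretation of Lions [11], although no probability is used. The square-root estimate in Theorem 3.3 is modelled on Crandall and Liggett [6].

Section 2 describes the method and the parabolic problem. Section 3 contains the comparison theorems, and Section 4 computes their constants in terms of the overlap. Section 5 gives examples, and Section 6 concludes.

## 2. Restricted Additive Schwarz Method

Let $S=\{1,\dots,n\}$ and $K=\{u\in R^n:u\ge\phi\}$. Inequalities between vectors are componentwise, and a scalar added to a vector is added to each component. Let $S_{1,0},\dots,S_{m,0}$ be a partition of $S$, and let $S_{i,0}\subseteq S_i\subseteq S$. The usual choice of $S_i$ is the set $S_{i,\delta}$ obtained by adding $\delta$ layers of neighbours. We assume throughout:

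**(A1)** $f(u)=(f_j(u_j))_{j\in S}$, where each $f_j$ is continuous and nondecreasing on $[\phi_j,\infty)$.

**(A2)** There is a bounded set $\mathfrak A$ of $Z$-matrices such that, for any $u,v\in R^n$, we have $\mathcal A(u)-\mathcal A(v)=A(u-v)$ for some $A\in\mathfrak A$.

**(A3)** For each $i$ there is a vector $\xi^i$, positive on $S_i$ and zero elsewhere, with $A\xi^i\ge1$ on $S_i$ for all $A\in\mathfrak A$.

If $\mathcal A(u)=Au$, we take $\mathfrak A=\{A\}$. Then (A3) says that the blocks $A_{S_iS_i}$ are nonsingular $M$-matrices [2]. This includes the setting of [15], whose condition $\partial f/\partial u\ge0$ we read as (A1).

Assumption (A2) also holds for

$$\mathcal A_j(u)=\min_\alpha\max_\beta\,(A^{\alpha\beta}u-g^{\alpha\beta})_j$$

with finitely many $Z$-matrices $A^{\alpha\beta}$. In this case $\mathfrak A$ consists of the matrices whose $j$th row, for each $j$, is a convex combination of the $j$th rows of the $A^{\alpha\beta}$.

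**Algorithm 2.1 (RAS [15]).** Given $u^k$, perform the following substeps.

*Substep 1 (local problems).* For each $i$, find $y=y^{k+1,i}\in R^n$ such that $y=u^k$ outside $S_i$ and

$$y_j\ge\phi_j,\qquad F_j(y)\ge0,\qquad (y_j-\phi_j)F_j(y)=0,\qquad j\in S_i. \tag{2.1}$$

*Substep 2 (restricted update).* Put $u^{k+1}=y^{k+1,i}$ on $S_{i,0}$, $i=1,\dots,m$.

We write $u^{k+1}=G(u^k)$. To see that $G$ is well defined, extend $f_j$ by a constant to the left of $\phi_j$, and choose $\tau>0$ with $I-\tau A\ge0$ for all $A\in\mathfrak A$. The solutions of (2.1) are the fixed points of

$$y_j\mapsto\max\{\phi_j,\ (\mathrm{id}+\tau f_j)^{-1}(y_j-\tau\mathcal A_j(y))\},\qquad j\in S_i.$$

Since $(I-\tau A)\xi^i\le\xi^i-\tau$ on $S_i$, this map is a contraction in the norm $\max_{j\in S_i}|y_j|/\xi^i_j$. Note that $u^1\in K$ for every $u^0\in R^n$.

Fix a vector $w>0$ and put $W=\mathrm{diag}(w)$. The *flow* is the solution of the parabolic complementarity problem

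$$U\ge\phi,\qquad WU'+F(U)\ge0,\qquad (U-\phi)^T(WU'+F(U))=0\qquad\text{for a.e. }t>0. \tag{2.2}$$

For each $U(0)\in K$, it has a unique locally Lipschitz solution. Indeed, an evolution inclusion governed by a maximal monotone operator plus a Lipschitz map has such a solution for every initial value in the domain of the operator [3, Théorème 3.17]. Here we use the inner product $u^TWv$, the maximal monotone operator $W^{-1}(f+N_K)$, where $N_K$ is the normal cone, and the Lipschitz map $W^{-1}\mathcal A$.

We next write each $A\in\mathfrak A$ in difference form. Let $\partial S$ be a finite set of additional nodes, such as the eliminated Dirichlet nodes. Put $q_{jl}=-a_{jl}$ for distinct $j,l\in S$, and $q_{jj}=0$. Choose $q_{jl}\ge0$ for $l\in\partial S$, and a number $\Lambda\ge0$ independent of $A$, such that

$$\sum_{l\in S}a_{jl}-\sum_{l\in\partial S}q_{jl}\ge-\Lambda w_j,\qquad j\in S. \tag{2.3}$$

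This is always possible, and $\Lambda=0$ is possible when the row sums are nonnegative. A nonsingular or irreducible $M$-matrix has a vector $\omega>0$ with $A\omega\ge0$ [2]. It is reduced to the case $\Lambda=0$ by the substitution $u=\mathrm{diag}(\omega)\tilde u$, which commutes with Algorithm 2.1.

Define

$$(Qz)_j=\sum_{l\in S\cup\partial S}q_{jl}(z_l-z_j).$$

Conditions involving $A$ or $Q$ are always required for every $A\in\mathfrak A$. We call $l$ a *neighbour* of $j$ if $q_{jl}>0$ for some $A\in\mathfrak A$. If $z\ge0$ at $j$ and at its neighbours, then (2.3) gives

$$(Az)_j\ge-(Qz)_j-\Lambda w_jz_j, \tag{2.4}$$

where $A$ acts on the components in $S$. Let $\bar S_i\subseteq S\cup\partial S$ consist of $S_i$ and its neighbours, and let $\Gamma_i=(\bar S_i\cap S)\setminus S_i$.

**Definition 2.1.** Let $D,\eta_-,\eta_+>0$. Consider functions $p^i:\bar S_i\to[0,D]$, and define $p\in R^n$ by $p=p^i$ on $S_{i,0}$. The family $(p^i)$ is

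(i) a *lower clock* with step $\eta_-$ if $Qp^i\le w$ on $S_i$ and $p^i-p\ge\eta_-$ on $\Gamma_i$ for all $i$;

(ii) an *upper clock* with step $\eta_+$ if $Qp^i\ge w$ on $S_i$ and $p^i-p\le\eta_+$ on $\Gamma_i$ for all $i$.

The two clocks may be different families, and $D$ then denotes a common bound. To understand the name, suppose that all the inequalities are equalities, with step $\eta$, and that $\partial S=\emptyset$. Then $k\eta-p$ is an orbit of RAS for $-Qu=w$, while $U=t$ solves $WU'-QU=w$.

Clocks always exist. If $\chi_i$ is the indicator of $S_i$, then $p^i=\eta_-(1-\chi_i)$ is a lower clock for small $\eta_-$. If $\partial S$ is a single node and (2.3) is made an equality, then $p^i=D-\|w\|_\infty\xi^i$ is an upper clock with $\eta_+=D$ for large $D$. Better clocks are constructed in Section 4.

## 3. Global Convergence of RAS

**Definition 3.1.** Let $J\subseteq S$ and $\kappa\ge0$, and let $V:[0,\infty)\to K$ be locally Lipschitz. We call $V$ an *upper solution* on $J$ with defect $\kappa$ if

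$$w_jV_j'+F_j(V)\ge-\kappa w_j\qquad\text{for } j\in J\text{ and a.e. }t.$$

We call it a *lower solution* on $J$ with defect $\kappa$ if $w_jV_j'+F_j(V)\le\kappa w_j$ for $j\in J$ and a.e. $t$ with $V_j(t)>\phi_j$. Unless stated otherwise, $J=S$ and $\kappa=0$. Vectors are regarded as constant functions.

A flow is both a lower and an upper solution, and so is $y^{k+1,i}$ on $S_i$ when $u^k\in K$. The vector $\phi$ is always a lower solution.

**Lemma 3.1.** *Let $J\subseteq S$, and let $\Gamma$ be the set of neighbours of $J$ in $S\setminus J$. Let $X$ be a lower and $Y$ an upper solution on $J$, with defects whose sum is $\kappa$. Let $\Phi\ge0$ be locally Lipschitz, with*

$$W\Phi'+A\Phi\ge\kappa w\ \text{ on }J,\qquad X-Y\le\Phi\ \text{ on }\Gamma.$$

*Then $X-Y\le\Phi$ on $J$ for all $t$ in each of the following cases:*

*(a) this inequality holds at $t=0$;*

*(b) $J=S_i$, and $X,Y,\Phi$ are constant in time.*

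*Proof.* Put $e=X-Y-\Phi$. If $j\in J$ and $e_j>0$, then $X_j>Y_j\ge\phi_j$. We subtract the inequalities of Definition 3.1 and use (A1) and (A2). For a.e. such $t$, there is $A\in\mathfrak A$ with

$$w_je_j'+(Ae)_j\le0. \tag{3.1}$$

In case (a), the boundedness of $\mathfrak A$ and $e\le0$ on $\Gamma$ give $w_je_j'\le C\sum_{l\in J}(e_l)_+$ wherever $e_j>0$. Thus $N=\sum_{j\in J}w_j(e_j)_+$ satisfies $N'\le C'N$ a.e. and $N(0)=0$. Hence $N=0$.

In case (b), suppose that $s=\max_{S_i}e_j/\xi^i_j$ is positive and is attained at $j$. Then $e\le s\xi^i$ on $S_i\cup\Gamma_i$, with equality at $j$. Therefore $(Ae)_j\ge s(A\xi^i)_j>0$, which contradicts (3.1). $\square$

Let $v^-\le v^+$ be a constant lower and a constant upper solution. We denote by $U^\pm$ the flows with $U^\pm(0)=v^\pm$.

**Lemma 3.2.** *The map $G$ preserves order on $K$ and fixes every solution of (1.1). If $u^0\in[v^-,v^+]$, then all $u^k$ and $y^{k,i}$ lie in $[v^-,v^+]$. The flows $U^\pm$ also lie in this interval. Moreover, $U^+$ decreases to the greatest, and $U^-$ increases to the least, solution of (1.1) in $[v^-,v^+]$.*

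*Proof.* The statements about RAS follow from the uniqueness of local solutions and Lemma 3.1(b) with $\Phi=0$. Lemma 3.1(a) gives $v^-\le U^+(s)\le v^+$, and then $U^+(t+s)\le U^+(t)$. Hence $U^+$ has a limit $u$.

If $F_j(u)<0$, then $(U_j^+)'$ is eventually bounded below by a positive constant. If $F_j(u)>0$ and $u_j>\phi_j$, it is eventually bounded above by a negative constant. Both cases contradict convergence, so $u$ solves (1.1). By Lemma 3.1(a), every solution below $v^+$ lies below $U^+(t)$. The proof for $U^-$ is the same. $\square$

The next lemma supplies test functions that link the step number with the time.

**Lemma 3.3.** *Take either a lower clock, $\eta=\eta_-$ and $\varepsilon>0$, or an upper clock, $\eta=\eta_+$ and $-1<\varepsilon<0$. Put $\theta=\varepsilon/D$ and*

$$Z^{k,i}(t)=(1+\theta p^i)\exp\Big((\theta+\Lambda)t-\frac{k\eta\theta}{1+\varepsilon}\Big).$$

*Define $Z^k$ in the same way with $p$ in place of $p^i$. These functions are positive, and*

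$$W(Z^{k,i})'\ge QZ^{k,i}+\Lambda WZ^{k,i}\ge-AZ^{k,i}\ \text{ on }S_i,\qquad Z^k\le Z^{k+1,i}\ \text{ on }\Gamma_i. \tag{3.2}$$

*Proof.* In both cases $\theta(w-Qp^i)\ge0$ on $S_i$. Hence

$$\theta W(1+\theta p^i)-Q(1+\theta p^i)=\theta(w-Qp^i)+\theta^2Wp^i\ge0.$$

Together with (2.4), this proves the first part of (3.2).

In both cases we also have $\theta(p^i-p)\ge\theta\eta$ on $\Gamma_i$. Since $s\mapsto\theta/(1+\theta s)$ decreases on $[0,D]$, it follows that on $\Gamma_i$

$$\frac{1+\theta p}{1+\theta p^i}\le1-\frac{\theta\eta}{1+\theta p^i}\le1-\frac{\theta\eta}{1+\varepsilon}\le\exp\Big(-\frac{\theta\eta}{1+\varepsilon}\Big). \tag{3.3}$$

This is the second part. $\square$

We can now prove the main result.

**Theorem 3.1.** *Let $v^-\le v^+$ be constant lower and upper solutions, and let $M\ge\|v^+-v^-\|_\infty$.*

*(i) Given a lower clock and $\varepsilon>0$, put*

$$t_k=\frac{k\eta_-}{(1+\varepsilon)^2},\qquad r_k=(1+\varepsilon)M\,e^{-(\varepsilon^2/D-\Lambda)t_k}.$$

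*For every $u^0\in[v^-,v^+]$ and every $k\ge0$,*

$$U^-(t_k)-r_k\le u^k\le U^+(t_k)+r_k. \tag{3.4}$$

*(ii) Given an upper clock and $0<\varepsilon<1$, put*

$$s_k=\frac{k\eta_+}{(1-\varepsilon)^2},\qquad \tilde r_k=\frac M{1-\varepsilon}\,e^{-(\varepsilon^2/D-\Lambda)s_k}.$$

*For every $k\ge0$,*

$$G^k(v^+)\ge U^+(s_k)-\tilde r_k,\qquad G^k(v^-)\le U^-(s_k)+\tilde r_k. \tag{3.5}$$

*(iii) Suppose that (1.1) has only one solution $\bar u$ in $[v^-,v^+]$. Put*

$$E_k=\max_{u^0\in[v^-,v^+]}\|u^k-\bar u\|_\infty,\qquad \mathcal E(t)=\max_\pm\|U^\pm(t)-\bar u\|_\infty.$$

*Then $E_k\to0$, and with the notation of (i) and (ii),*

$$\mathcal E(s_k)-\tilde r_k\le E_k\le\mathcal E(t_k)+r_k. \tag{3.6}$$

*Proof.* (i) Take $Z$ from Lemma 3.3 with the lower clock. We show by induction on $k$ that

$$u^k-U^+(t)\le MZ^k(t)\qquad\text{for all }t\ge0. \tag{3.7}$$

For $k=0$ this holds because $Z^0\ge1$. Assume it for $k$, and apply Lemma 3.1(a) on $S_i$ with

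$$X=y^{k+1,i},\qquad Y=U^+,\qquad \Phi=MZ^{k+1,i}.$$

The differential inequality for $\Phi$ is in (3.2). On $\Gamma_i$ we have $X=u^k$, so $X-Y\le MZ^k\le\Phi$ there. At $t=0$ we have $X-Y=y^{k+1,i}-v^+\le0$ by Lemma 3.2. Thus $X-Y\le\Phi$ on $S_i$. Restricting to $S_{i,0}$ gives (3.7) for $k+1$.

At $t=t_k$, the exponent in $Z^k$ equals

$$(\theta+\Lambda)t_k-\theta(1+\varepsilon)t_k=(\Lambda-\varepsilon^2/D)t_k.$$

Since $1+\theta p\le1+\varepsilon$, the upper bound in (3.4) follows. The choice $X=U^-$, $Y=y^{k+1,i}$ gives the lower bound in the same way.

(ii) Let $u^0=v^+$. Take $Z$ from Lemma 3.3 with the upper clock and the parameter $-\varepsilon$. We claim that

$$U^+(t)-u^k\le\frac M{1-\varepsilon}Z^k(t)\qquad\text{for all }t\ge0.$$

For $k=0$ the left side is nonpositive. For the induction step, apply Lemma 3.1(a) on $S_i$ with

$$X=U^+,\qquad Y=y^{k+1,i},\qquad \Phi=\frac{M}{1-\varepsilon}Z^{k+1,i}.$$

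The condition on $\Gamma_i$ follows as before. The initial condition holds because $Z^{k+1,i}(0)\ge1-\varepsilon$ and $v^+-y^{k+1,i}\le M$. This proves the claim.

At $t=s_k$, the exponent is $(\Lambda-\varepsilon^2/D)s_k$, and now $1+\theta p\le1$. This gives the first inequality in (3.5). For the second, take $u^0=v^-$, $X=y^{k+1,i}$ and $Y=U^-$.

(iii) By Lemma 3.2, $U^-\le\bar u\le U^+$ and $\mathcal E(t)\to0$. Hence (3.6) follows from (3.4) and (3.5). A lower clock always exists, and any $\varepsilon$ with $\varepsilon^2>\Lambda D$ gives $E_k\to0$. $\square$

**Corollary 3.1.** *Suppose that (1.1) has exactly one solution $\bar u$. If $\Lambda=0$, or if $f_j(s)/s\to\infty$ as $s\to\infty$ for every $j$, then Algorithm 2.1 converges to $\bar u$ from every $u^0\in R^n$.*

*Proof.* Take $v^-=\phi$. For large $c$, an upper solution above $u^1$ is given by $v^+=\bar u+c$ in the first case and by $v^+=(c,\dots,c)^T$ in the second. Apply Theorem 3.1(iii). $\square$

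The corollary by itself can also be reached by monotone iteration, as in [12]. The new information is in (3.4)–(3.6). We next turn to convergence factors. For $\omega>0$, write $\|u\|_\omega=\max_j|u_j|/\omega_j$. When $\mathcal A(u)=Au$, let $T$ be the RAS iteration matrix of the linear system with matrix $A$.

**Theorem 3.2.** *Let a lower clock be given.*

*(i) Suppose that $A\omega\ge\lambda W\omega$ for some $\omega>0$ and $\lambda>0$. Put*

$$\sigma=\sqrt{(\lambda+\Lambda)D},\qquad \alpha=\frac{\lambda D}{\sigma+\sigma^2},\qquad \hat\omega_j=\omega_j^{1-\alpha}(1+\sigma p_j/D)^{\alpha}.$$

*Then (1.1) has a unique solution, and for all $u,v\in K$,*

$$\|G(u)-G(v)\|_{\hat\omega}\le\gamma\|u-v\|_{\hat\omega},\qquad \gamma=\exp\Big(-\frac{\lambda\eta_-}{(1+\sigma)^2}\Big). \tag{3.8}$$

*(ii) In the situation of Theorem 3.1(iii), put*

$$\rho_*=\limsup_{k\to\infty} E_k^{1/k},\qquad \lambda_*=-\limsup_{t\to\infty}t^{-1}\log\mathcal E(t).$$

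*Suppose that $\lambda_*<\infty$, and let $\sigma_*=\sqrt{(\lambda_*+\Lambda)D}$. Then*

$$\frac{\lambda_*\eta_-}{(1+\sigma_*)^2}\le-\log\rho_*\le\frac{\lambda_*\eta_+}{(1-\sigma_*)^2}, \tag{3.9}$$

*where the second inequality requires an upper clock and $\sigma_*<1$.*

*(iii) In the same situation, let $\mathcal A(u)=Au$, and let $J=\{j:F_j(\bar u)=0\}$ be nonempty. For $j\in J$, suppose that $v^+_j>\bar u_j$ and that $f_j$ is differentiable at $\bar u_j$ (from the right if $\bar u_j=\phi_j$). Then $\lambda_*$ is the smallest real eigenvalue of*

$$B=\big[W^{-1}(A+f'(\bar u))\big]_{JJ}.$$

*Strict complementarity is not required.*

*Proof.* (i) For large $c$, the vector $\phi+c\omega$ is an upper solution. Hence a solution exists by Lemma 3.2. Uniqueness will follow from (3.8).

Put $\theta=\sigma/D$, $z^i=1+\theta p^i$ and $\hat\omega^i=\omega^{1-\alpha}(z^i)^\alpha$. Note that $\alpha=\lambda/(\lambda+\theta+\Lambda)\in(0,1)$. Lemma 3.3 gives $Az^i\ge-(\theta+\Lambda)Wz^i$ on $S_i$. Since $A$ is a $Z$-matrix, the arithmetic–geometric mean inequality yields, for $j\in S_i$,

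$$\frac{(A\hat\omega^i)_j}{\hat\omega^i_j}\ge(1-\alpha)\frac{(A\omega)_j}{\omega_j}+\alpha\frac{(Az^i)_j}{z^i_j}\ge(1-\alpha)\lambda-\alpha(\theta+\Lambda)=0.$$

By (3.3), on $\Gamma_i$ we have

$$\hat\omega\le\exp\Big(-\frac{\alpha\theta\eta_-}{1+\sigma}\Big)\hat\omega^i=\gamma\hat\omega^i.$$

Apply Lemma 3.1(b), in both orders, to the local solutions belonging to $u$ and $v$, with $\Phi=\gamma\|u-v\|_{\hat\omega}\,\hat\omega^i$. Restriction to $S_{i,0}$ gives (3.8).

(ii) Since $\mathcal E$ is nonincreasing, the upper limit defining $\lambda_*$ may be taken along $t_k$ or along $s_k$. If $\varepsilon>\sigma_*$, then $\varepsilon^2/D-\Lambda>\lambda_*$, so the remainders in (3.6) decay with a strictly larger exponent. We obtain (3.9) with $\varepsilon$ in place of $\sigma_*$. Now let $\varepsilon\downarrow\sigma_*$.

(iii) Let $\mu$ be the smallest real eigenvalue of the $Z$-matrix $B$. By the Perron–Frobenius theorem, no eigenvalue has a smaller real part, and $\mu$ has a left eigenvector $\zeta\ge0$. Moreover, $\exp(-tB)\ge0$ for $t\ge0$.

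If $j\notin J$, then $F_j(U^\pm(t))$ is eventually bounded below by a positive constant. By (2.2), $U_j^\pm$ therefore reaches $\phi_j=\bar u_j$ in finite time and stays there. Fix $\nu>0$. Choose $t_0$ so large that this has happened for all $j\notin J$, and that for $t\ge t_0$ and $j\in J$,

$$|f_j(U_j^\pm)-f_j(\bar u_j)-f_j'(\bar u_j)(U_j^\pm-\bar u_j)|\le\nu w_j|U_j^\pm-\bar u_j|.$$

Let $e^\pm$ be the restriction of $|U^\pm-\bar u|$ to $J$. Then

$$(e^\pm)'+(B-\nu I)e^\pm\le0\qquad\text{for a.e. }t\ge t_0.$$

In components with $e_j^\pm>0$, this follows from (2.2) and $F_j(\bar u)=0$. In components with $e_j^\pm=0$, we have $(e_j^\pm)'=0$ a.e. and $(Be^\pm)_j\le0$. Consequently

$$e^\pm(t)\le\exp\big(-(t-t_0)(B-\nu I)\big)e^\pm(t_0),$$

and so $\lambda_*\ge\mu-\nu$.

Conversely, (2.2) and $U^+\ge\bar u$ give $(e^+)'+(B+\nu I)e^+\ge0$ for a.e. $t\ge t_0$. The same inequality holds on $[0,t_0]$ with a larger constant in place of $\nu$, because the difference quotients of $f_j$ at $\bar u_j$ are bounded on $(\bar u_j,v_j^+]$. Since $\zeta^Te^+(0)>0$, we get $\zeta^Te^+(t)\ge c\exp(-(\mu+\nu)t)$ with $c>0$. Hence $\lambda_*\le\mu+\nu$. Let $\nu\to0$. $\square$

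**Remark 3.1.** Part (i) applies to every nonsingular $M$-matrix, with $\omega=A^{-1}w$ and $\lambda=1/\|\omega\|_\infty$. If $f=0$ and $\phi=0$, then $G(u)=Tu$ on $K$. Hence $\|T\|_{\hat\omega}\le\gamma$, which is an explicit form of the estimate in [15, Theorem 3.1]. In the same special case, with $v^-=0$ and $v^+=\omega$, we have $J=S$ and $\rho_*=\rho(T)$, so (3.9) also applies to $\rho(T)$.

Theorem 3.1 describes the extreme orbits. The next theorem concerns an arbitrary one. Every $u^0\in K$ satisfies its hypothesis with $\kappa=\|W^{-1}F(u^0)\|_\infty$.

**Theorem 3.3.** *Let $\Lambda=0$, and let lower and upper clocks with $\eta_-\le\eta_+$ be given. Let $u^0\in K$ be both a lower and an upper solution with defect $\kappa$, and let $U$ be the flow with $U(0)=u^0$. Then, for $k\eta_-\le t\le k\eta_+$,*

$$\|u^k-U(t)\|_\infty\le\kappa\Big(k(\eta_+-\eta_-)+4\sqrt{Dk\eta_+}+4D\Big). \tag{3.10}$$

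*Proof.* We first note that

$$|U(t)-u^0|\le\kappa t,\qquad |y^{k,i}-u^0|\le\kappa(k\eta_++D-p^i)\ \text{ on }S_i, \tag{3.11}$$

where $(p^i)$ is the upper clock. The first bound is Lemma 3.1(a) with $\Phi=\kappa t$. The second follows by induction from Lemma 3.1(b). Indeed, its right side $\Phi$ satisfies $A\Phi\ge\kappa Qp^i\ge\kappa w$ by (2.4), and $(k-1)\eta_+-p\le k\eta_+-p^i$ on $\Gamma_i$.

Let $0<\varepsilon\le1/2$ and $\theta=\varepsilon/D$. Let $Z$ be given by Lemma 3.3 for the lower clock and $\varepsilon$, and let $\tilde Z$ be given by it for the upper clock and $-\varepsilon$. Put $c=e^\varepsilon/(1-\varepsilon)$ and

$$P^{k,i}=Z^{k,i}+c\tilde Z^{k,i},\qquad \Phi^{k,i}=\frac\kappa\theta\log P^{k,i}.$$

Define $P^k$ and $\Phi^k$ correspondingly. We have

$$Z^{k,i}(t)\ge e^{\theta(t-k\eta_+)},\qquad c\tilde Z^{k,i}(t)\ge e^{\theta(k\eta_++D-t)}.$$

It follows that

$$\Phi^{k,i}\ge0,\qquad \Phi^0(t)\ge\kappa t,\qquad \Phi^{k,i}(0)\ge\kappa(k\eta_++D). \tag{3.12}$$

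For $P=P^{k,i}$ and $j\in S_i$, (3.2) and $\log s\le s-1$ give

$$w_j(\log P_j)'\ge\sum_lq_{jl}\Big(\frac{P_l}{P_j}-1\Big)\ge(Q\log P)_j.$$

Thus $W(\Phi^{k,i})'+A\Phi^{k,i}\ge0$ on $S_i$, by (2.4). Also, $\Phi^k\le\Phi^{k+1,i}$ on $\Gamma_i$.

We now repeat the induction used for (3.7), applying Lemma 3.1(a) to $y^{k+1,i}$ and $U$ in both orders. The case $k=0$ and the conditions at $t=0$ follow from (3.11) and (3.12). We obtain

$$|u^k-U(t)|\le\Phi^k(t)\qquad\text{for all }k\ge0,\ t\ge0.$$

Since (3.10) is trivial for $k=0$, let $k\ge1$. Put $s=k\eta_+$ and $a=k(\eta_+-\eta_-)$. For $k\eta_-\le t\le s$, both $t-k\eta_-/(1+\varepsilon)$ and $s/(1-\varepsilon)-t$ are at most $a+2\varepsilon s$. As $1+\varepsilon+c<e^2$, we get

$$\Phi^k(t)\le\kappa(a+2\varepsilon s+2D/\varepsilon).$$

The choice $\varepsilon=\min\{1/2,\sqrt{D/s}\}$ gives (3.10). $\square$

## 4. The Effect of Overlap on Algorithm 2.1

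In this section, each $j\in S\cup\partial S$ has a position $x_j\in R^d$, and $|\cdot|$ is the Euclidean norm on $R^d$. We assume that, for some $b\ge0$,

$$\sum_lq_{jl}|x_l-x_j|^2=w_j,\qquad\Big|\sum_lq_{jl}(x_l-x_j)\Big|\le b\,w_j,\qquad j\in S. \tag{4.1}$$

For a single matrix, the first relation defines $w$, provided that the sums are positive. For a monotone difference scheme that is exact on quadratics, $w$ is twice the trace of the diffusion matrix, and the second sum is the drift. For a Bellman–Isaacs operator, (4.1) asks that these traces be normalized to a common value. Neither symmetry, continuity of the coefficients nor uniform ellipticity is assumed.

We use two elementary facts. First, if $g(x)\le g(x_j)+\zeta\cdot(x-x_j)+|x-x_j|^2$ for all $x$, then

$$(Qg)_j\le(1+b|\zeta|)w_j. \tag{4.2}$$

Second, if $g$ is a minimum of functions and $g_0$ attains this minimum at $x_j$, then $(Qg)_j\le(Qg_0)_j$.

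**Lemma 4.1.** *Let $\Omega_i$ be a closed set containing the nodes of $S_{i,0}$. Suppose that $\mathrm{dist}(x_l,\Omega_i)\ge L>0$ for all $i$ and $l\in\Gamma_i$.*

*(a) The functions $p^i=\min\{\mathrm{dist}(x,\Omega_i)^2,L^2\}/(1+2bL)$ form a lower clock with $\eta_-=D=L^2/(1+2bL)$.*

*(b) Suppose also that each $\Omega_i$ is a union of cells from a finite family of closed convex sets $C_a$. Let $H\ge L$. For each $j\in S$, suppose that at most $N_0$ cells come closer than $H$ to $x_j$ or to one of its neighbours. Then there is a lower clock with*

$$\eta_-=\frac{LH}{N_0(1+2bH)},\qquad D=H^2.$$

*Proof.* (a) The numerator of $p^i$ is the minimum of the constant $L^2$ and the functions $|x-z|^2$, $z\in\Omega_i$. If $|x-z|^2$ attains it at $x_j$, then $|x_j-z|\le L$. Hence $Qp^i\le w$ by (4.2). Moreover, $p=0$, and $p^i=\eta_-$ on $\Gamma_i$.

(b) Put $g_a(x)=(H-\mathrm{dist}(x,C_a))_+^2$. The distance to $C_a$ is convex and has a subgradient $\zeta$ at $x_j$ with $|\zeta|\le1$. With $s=\sqrt{g_a(x_j)}\le H$, we obtain

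$$g_a(x)\le\big(s-\zeta\cdot(x-x_j)\big)^2\le g_a(x_j)-2s\zeta\cdot(x-x_j)+|x-x_j|^2.$$

Thus $Qg_a\le(1+2bH)w$. For each $j$, at most $N_0$ of the numbers $(Qg_a)_j$ are nonzero. Let $c=N_0(1+2bH)$ and

$$p^i=\frac1c\min_{C_a\subseteq\Omega_i}\sum_{a'\ne a}g_{a'}=\frac1c\Big(\sum_ag_a-\big(H-\mathrm{dist}(x,\Omega_i)\big)_+^2\Big).$$

Then $0\le p^i\le H^2$ on $\bar S_i$, and $Qp^i\le w$ on $S_i$. Since $cp=\sum_ag_a-H^2$, on $\Gamma_i$ we have

$$c(p^i-p)\ge H^2-(H-L)^2\ge LH.\qquad\square$$

For Voronoi decompositions, the same functions give both clocks.

**Lemma 4.2.** *Let $c_1,\dots,c_m\in R^d$, and put*

$$\psi(x)=\min_i|x-c_i|^2,\qquad g^i(x)=|x-c_i|^2-\psi(x).$$

*Suppose that $g^i=0$ on $S_{i,0}$ and $g^i\ge g_->0$ on $\Gamma_i$. Suppose also that $g^i\le g_+$ and $|x-c_i|\le R$ on $\bar S_i$, where $g_-\le g_+\le R^2$.*

*(a) If $\beta=2bR<1$, there are lower and upper clocks with*

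$$\eta_-=\frac{g_-}{1+\beta},\qquad \eta_+=\frac{g_+}{1-\beta},\qquad D=\frac{R^2}{1-\beta}.$$

*(b) Let $\mathfrak A=\{A\}$, $b=\Lambda=0$ and $\vartheta=g_+/R^2$. Then $\tilde w=w-(1-\vartheta)Q\psi$ is positive. With $\tilde w$ in place of $w$ in Sections 2 and 3, there are clocks with $\eta_\pm=g_\pm$ and $D=2g_+$.*

*Proof.* By (4.1), $(1-\beta)w\le Q|x-c_i|^2\le(1+\beta)w$ on $S_i$. For (a), use $|x-c_i|^2/(1+\beta)$ as the lower clock and $|x-c_i|^2/(1-\beta)$ as the upper clock.

In (b), we have $Q\psi\le w$, so $\tilde w\ge\vartheta w$. The functions $p^i=g^i+\vartheta\psi$ satisfy $Qp^i=\tilde w$, $0\le p^i\le2g_+$ and $p^i-p=g^i$. $\square$

In (a), $D$ is small when the subdomains are small. In (b), $D$ is of the order of the step. It is therefore small for thin overlap even when there are only two subdomains.

By a *box decomposition* we mean the following. The nodes are distinct points of $h\mathbb Z^d$, and neighbours are at distance $h$. The lattice is tiled by cubes of $N^d$ points, and $H=Nh$. The sets $S_{i,0}$ are the nonempty intersections of $S$ with these cubes. The set $S_i$ consists of the nodes of $S$ within $\ell^1$-distance $\delta h$ of the $i$th cube, where $0\le\delta<N$. For the standard stencil on a rectangular grid tiled by the cubes, this is the $\delta$-overlap used in [15].

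**Theorem 4.1.** *(i) Let $\Lambda=0$, and assume the hypotheses of Lemma 4.1(b). Suppose that the scheme is stable, in the sense that $A\omega\ge w$ for some vector with $0<\omega\le C_0$, and let $H^2\le2C_0$. Then, for every $\phi$, every $f$ satisfying (A1) and every $u^0\in K$,*

$$\|u^k-\bar u\|_\infty\le2\exp\Big(-\frac{kLH}{8C_0N_0(1+2bH)}\Big)\|u^0-\bar u\|_\infty. \tag{4.3}$$

*(ii) For a box decomposition, Lemma 4.2 applies with*

$$g_-=(2\delta+2-\min\{d,\delta+1\})hH,\qquad g_+=(2\delta+1)hH,\qquad R=(1+\sqrt d/2)H.$$

*In particular, let $b=\Lambda=0$, and let $u^0,\kappa,U$ be as in Theorem 3.3. At $t=k(2\delta+1)hH$,*

$$\|u^k-U(t)\|_\infty\le\kappa\Big(\frac{\min\{d-1,\delta\}}{2\delta+1}\,t+4R\sqrt t+4R^2\Big). \tag{4.4}$$

*Proof.* (i) The row sums are nonnegative, so

$$A(\omega+C_0)\ge w\ge\frac1{2C_0}W(\omega+C_0).$$

Apply Theorem 3.2(i) with the vector $\omega+C_0$, with $\lambda=1/(2C_0)$, and with the clock of Lemma 4.1(b). Then $\sigma\le1$, so $\gamma\le\exp(-\eta_-/(8C_0))$ and $\max\hat\omega\le2\min\hat\omega$. This gives (4.3).

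(ii) Let the $c_i$ be the centres of the cubes. Suppose that a node $x$ of $\bar S_i$ lies $n_\nu\ge0$ layers outside cube $i$ in direction $\nu$. Then $\sum_\nu n_\nu\le\delta+1\le N$, and the first inequality is an equality on $\Gamma_i$. In particular, $|x-c_i|\le R$.

If $n_\nu>0$, the distances in direction $\nu$ from $x$ to $c_i$ and to the centre of its own cube are $|H/2\pm(n_\nu-1/2)h|$. Their squares differ by $(2n_\nu-1)hH$. Hence

$$g^i(x)\le hH\sum_{n_\nu>0}(2n_\nu-1),$$

with equality for nodes of $S$. On $\Gamma_i$, the sum has between $1$ and $\min\{d,\delta+1\}$ terms. This gives $g_\pm$, and (4.4) follows from (3.10). $\square$

For fixed $L,H,N_0,b$ and $C_0$, estimate (4.3) does not depend on the mesh. This answers the question of [15] for these schemes. If $b=0$ and all nodes lie in an open ball with centre $c$ and radius $R_0$, the stability hypothesis holds with $\omega=R_0^2-|x-c|^2$ and $C_0=R_0^2$.

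Part (ii) shows that the constants in Section 3 are sharp to leading order. If $b$, $\Lambda$ and $\lambda_*$ stay bounded, then (3.9) gives

$$-\log\rho_*=\lambda_*(2\delta+1)hH\,\Big(1+O(H)+O\big(\tfrac1{\delta+1}\big)\Big)\qquad\text{as }H\to0.$$

The last theorem describes two effects of the obstacle that the matrix $T$ cannot detect.

**Theorem 4.2.** *Let $b=\Lambda=0$, and assume the hypotheses of Lemma 4.1(b). Put $t_k=kLH/(4N_0)$. Suppose that $F(v)\ge\tau w$ for some $v\in K$ and $\tau>0$, and let $u^0,v\in[\phi,\phi+M]$ with $M>0$.*

*(i) If*

$$t_k\ge\max\Big\{\frac M\tau,\ H^2\log\frac{4M}{\tau L^2}\Big\},$$

*then $u^{k+1}\le v$. In particular, $u_j^{k+1}=\phi_j$ wherever $v_j=\phi_j$.*

*(ii) Suppose that $I=\{j:v_j>\phi_j\}$ is partitioned into sets $I_a$ such that $I_a$ has no neighbour in $I\setminus I_a$. Suppose that each $I_a$ lies, together with its neighbours, in a ball of radius $R_1$. Then (1.1) has a unique solution $\bar u$, and*

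$$\|u^k-\bar u\|_\infty\le2M\exp\Big(-\frac{t_k-M/\tau}{2R_1^2}\Big)+4Me^{-t_k/H^2}. \tag{4.5}$$

*These bounds involve neither the mesh size, the number of subdomains nor the diameter of the domain.*

*Proof.* Take $v^-=\phi$ and $v^+=v+M$, so that $\|v^+-v^-\|_\infty\le2M$. The function $v+(M-\tau t)_+$ is an upper solution. By Lemma 3.1(a),

$$U^+(t)\le v\qquad\text{for }t\ge t_*:=M/\tau. \tag{4.6}$$

We use Theorem 3.1(i) with $\varepsilon=1$ and the clock of Lemma 4.1(b). The remainder is then at most $4Me^{-t_k/H^2}$.

(i) By (3.4) and (4.6), $u^k\le v+\tau L^2$. Let

$$Y=v+\tau\min\{\mathrm{dist}(x,\Omega_i)^2,L^2\}.$$

Lemma 4.1(a) and (2.4) give $F(Y)\ge F(v)-\tau w\ge0$ on $S_i$. Since $u^k\le Y$ on $\Gamma_i$, Lemma 3.1(b) gives $y^{k+1,i}\le Y$ on $S_i$. Finally, $Y=v$ on $S_{i,0}$.

(ii) For $t\ge t_*$, (4.6) shows that $U^+-U^-$ is at most $M$ and vanishes outside $I$. Let $c$ be the centre of the ball belonging to $I_a$, and put

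$$\Phi=M\Big(2-\frac{|x-c|^2}{R_1^2}\Big)\exp\Big(-\frac{t-t_*}{2R_1^2}\Big).$$

By (2.4) and (4.1), $W\Phi'+A\Phi\ge0$ on $I_a$. Lemma 3.1(a), started at time $t_*$, gives

$$U^+(t)-U^-(t)\le2M\exp\Big(-\frac{t-t_*}{2R_1^2}\Big).$$

This bound is trivial for $t\le t_*$. By Lemma 3.2, there is exactly one solution in $[v^-,v^+]$. Since $M$ may be increased, there is exactly one solution altogether. Now (4.5) follows from (3.6). $\square$

## 5. Examples

The following examples are worked out analytically. In each of them, $A=-\Delta_h$ is the five-point matrix and the decomposition is by boxes. Thus $w_j=4$ and $b=\Lambda=0$.

**Example 5.1 (linear convergence).** Consider Problem 1 of [15] on the unit square, where $\phi=0$ and $f=u/(1+u)+xy-2$. Since $f<0$, the solution is positive and $J=S$. Let $\mu_h\le2\pi^2+1$ be the smallest eigenvalue of $A+\mathrm{diag}((1+\bar u_j)^{-2})$.

Take $v^-=0$ and $v^+=\bar u+1$. Theorem 3.2 gives $\lambda_*=\mu_h/4$ and $\sigma_*\le4H$. For $\delta\ge1$ and $H<1/4$, we obtain

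$$\frac{2\delta\,hH\mu_h}{4(1+4H)^2}\le-\log\rho_*\le\frac{(2\delta+1)hH\mu_h}{4(1-4H)^2}.$$

**Example 5.2 (scalability and finite termination).** Take a square of side $X\ge8H$, with zero Dirichlet data, $\phi=0$ and $H\le1$. Suppose that $f_j(0)\ge-1$ at the nodes in a family of unit discs, and that $f_j(0)\ge1$ at all other nodes.

Choose a smooth radial function $g\ge-1/2$ with compact support and zero integral, which equals $2$ on the unit disc and changes sign once. The compactly supported radial solution $v_0$ of $-\Delta v_0=g$ is smooth and nonincreasing in the radius, hence nonnegative. Assume that the discs are so far apart that the supports of the corresponding translates of $v_0$ have mutual distance greater than $1$. Let $v$ be the sum of these translates, restricted to the grid.

For $h$ below a threshold that depends only on $v_0$, we have $F(v)\ge1/4$. Take $\Omega_i$ to be the convex hull of the nodes of $S_{i,0}$. Theorem 4.2 then applies with $\tau=1/16$, $L=(\delta+1)h/\sqrt2$, and absolute constants $N_0$ and $R_1$. For fixed $M$, the error falls below $\epsilon\in(0,1)$ within

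$$O\Big(\frac{1+\log(1/\epsilon)}{LH}\Big)$$

steps, uniformly in $X$ and in the number of discs. In contrast, Remark 3.1 gives

$$-\log\rho(T)\le\frac{2\pi^2(2\delta+1)hH}{X^2}.$$

The iteration bound obtained from $T$ is therefore too large by a factor of order at least $X^2$.

In Problem 3 of [15], we have $F(0)\ge0.8$. Theorem 4.2(i) with $v=0$ shows that RAS terminates at the exact solution. For fixed $L$, $H$ and $M$, the number of steps is bounded independently of $h$.

**Example 5.3 (a singular matrix).** Let $F_j(u)=(Au)_j+u_j^2$ and $\phi=0$, with periodic boundary conditions and at least four boxes in each direction. The matrix $A$ is singular, so [15] does not apply. The only solution is $0$, because $u^TAu+\sum_ju_j^3=0$ at a solution.

The functions $|x-c_i|^2$ are needed only on $\bar S_i$, so they are still clocks, with the steps $g_\pm$ of Theorem 4.1(ii). From a constant $u^0=M>0$, the flow is $U^+(t)=M/(1+Mt/4)$. In (3.4) and (3.5), let $k\to\infty$ and then $\varepsilon\to0$. For every $j$, we obtain

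$$\frac4{g_+}\le\liminf_{k\to\infty}k\,u_j^k\le\limsup_{k\to\infty}k\,u_j^k\le\frac4{g_-}.$$

Thus the error has exact order $1/k$. For $\delta=0$, we have $k\,u_j^k\to4/(hH)$.

## 6. Conclusion

We have bounded the worst-case error of RAS from both sides by the error of a parabolic complementarity problem with the same obstacle and nonlinearity. The estimates need the $Z$-matrix structure and exact local solves, but only the subdomain blocks have to be $M$-matrices. Under the additional hypotheses of Sections 3 and 4, they give explicit contraction factors, mesh independence, finite identification of contact nodes and scalability without a coarse space. They also capture sublinear convergence.

The two sides are close only when there are clocks with $\eta_+/\eta_-$ near one and $D$ small. We have constructed such clocks for suitable Voronoi and box decompositions. For general unions of convex cells we have only a lower clock, and the construction of a matching upper clock remains open.
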